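# A Short Proof of the Regret Bound for Doubly-Robust UCB

Claude

*Autonomous unpublished manuscript*

**Abstract.** Palomba (2025) proposes the DR-UCB algorithm for bandits with missing rewards and states that its regret is $\widetilde O(\sqrt T)$ with high probability. This paper gives a short proof of that theorem, for the same algorithm and with the stated constant. The estimation error is one martingale plus one bias term, and the leading term of the exploration bonus eventually dominates the martingale, whatever its variance. The proof also covers a misspecified nuisance function, where the original argument has a gap. The bound is uniform over bandits when the misspecification is bounded and the bias decays at the root-$n$ rate, and in particular when both nuisances are correctly specified. A two-armed example shows that uniformity can fail at every slower rate.

## 1 Introduction

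A decision-maker who learns by experimenting often sees only some of the outcomes. In a clinical trial, for example, the patients who return for follow-up may be healthier than those who do not, so averages of observed outcomes can rank the treatments incorrectly. Palomba (2025) addresses this problem by running the Upper Confidence Bound (UCB) algorithm on doubly-robust estimates of the mean rewards. The main result of that paper (Theorem 2, restated as Theorem SA-3) bounds the regret of the resulting algorithm, DR-UCB.

The original proof uses seven lemmas. It first analyzes an oracle estimator and then expands the feasible estimator around it. This produces four martingales and a remainder, each of which is matched to its own part of the exploration bonus.

This paper shows that the oracle estimator and the matching are unnecessary. Expanded around the true conditional means, the error after $n$ pulls is a single martingale average plus a bias. Uniformly over $n\le T$, the martingale average is of order $\sqrt{\ln\ln T/n}$, whereas the bonus is at least of order $\sqrt{\ln T/n}$. A crude variance bound therefore suffices, and the regret bound follows from one inequality at the last pull of each arm.

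The argument also avoids two unjustified steps of the original. Its Lemma SA-1 optimizes a Chernoff parameter at a random value. Its Lemma SA-11 treats both nuisance residuals as conditionally centered, although only one nuisance is assumed to be correct.

The second step matters for the scope of the result. I prove the stated bound for every bandit in the class. Palomba also describes the bound as uniform over the class, and that claim is false in full generality. I prove it under a rate condition that holds whenever both nuisances are correct, and show that the rate cannot be relaxed.

### 1.1 Related Work

I know of no proof of this theorem other than Palomba's. Guinet, Amin and Jaillet (2023) study UCB under censoring. Mahrooghi et al. (2024) bound the regret of other UCB variants when outcomes are missing at random given a discrete variable.

The closest work in method is Khamaru and Zhang (2024), continued by Han, Khamaru and Zhang (2024). For fully observed i.i.d. rewards, they compare the bonus with an iterated-logarithm bound and inspect the last pull of each arm. I borrow both ideas. What is added here is the observation that they remove most of the work created by estimated nuisances.

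The remaining tools are classical. The counting of pulls goes back to Auer, Cesa-Bianchi and Fischer (2002). Finite-time iterated-logarithm bounds go back to Darling and Robbins (1967), and Jamieson et al. (2014) use them for bandits. The doubly-robust score is due to Robins, Rotnitzky and Zhao (1994). Its product-form bias is well known, as is its martingale structure under sequential fitting (see Lee and Ma, 2024). Benkeser et al. (2017) study the slow bias caused by one inconsistent nuisance, which drives the example in Section 3.2.

### 1.2 Organization of the Paper

Section 2 recalls the problem and the algorithm, Section 3 states the results, and Section 4 concludes. All proofs are in the supplement. The proof of the main theorem consists of Sections SA1 and SA2.1–SA2.3.

### 1.3 Notation

I write $[T]=\{1,\dots,T\}$. A variable $Z$ is $\sigma$-sub-Gaussian if $\mathbb E e^{\lambda(Z-\mathbb EZ)}\le e^{\lambda^2\sigma^2/2}$ for all real $\lambda$. For $A$ arms, horizon $T$ and $\delta\in(0,1)$, set
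$$L:=\ln\frac{2AT}{\delta},\qquad \ell:=\ln\frac{4A\log_2(4T)}{\delta}.$$
Note that $\ell/L\to0$ as $T\to\infty$.

## 2 Problem Setup and Preliminaries

**Setting.** A bandit $\nu=(\nu_a)_{a\in[A]}$ assigns to each arm the law of a triple $(R_a,C_a,X_a)$. The covariates $X_a$ and the indicator $C_a\in\{0,1\}$ are always observed. The reward $R_a$ is observed only if $C_a=1$. Let
$$\theta_a:=\mathbb E R_a,\qquad \theta_a(x):=\mathbb E[R_a\mid X_a=x],\qquad q_a(x):=\mathbb E[C_a\mid X_a=x].$$

**Decision-maker.** Each arm is pulled once in the initial rounds $1-A,\dots,0$, and rounds $1,\dots,T$ follow. Let $\mathcal F_{j-1}$ contain everything that precedes the draw in round $j$, including any auxiliary data and the chosen arm $A_j$. Given $\mathcal F_{j-1}$, the draw $(R_j,C_j,X_j)$ has law $\nu_{A_j}$. Let $P_a(t)$ be the number of pulls of arm $a$ before round $t$, so that $1\le P_a(t)\le T$ for $t\in[T]$. I write $\langle Z\rangle_{a,t}$ for the average of $Z_j$ over these pulls.

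**Regret.** Let $\Delta_a:=\max_b\theta_b-\theta_a$, and let $n_a$ be the number of pulls of $a$ in rounds $1,\dots,T$. The pseudo-regret is
$$\mathsf{Regret}_T:=\sum_{a}n_a\Delta_a .$$
Counting the initial rounds would add $\sum_a\Delta_a$.

### 2.1 Doubly-Robust UCB Algorithm

When $A_j=a$, let $\hat\theta_j$ and $\hat q_j$ be the estimates of $\theta_a(X_j)$ and $q_a(X_j)$ made for round $j$. The score and the mean reward estimator are
$$Y_j:=\hat\theta_j+\frac{C_j(R_j-\hat\theta_j)}{\hat q_j},\qquad \widehat R_a(t):=\langle Y\rangle_{a,t}.$$
Estimation errors are measured against fixed limit functions $\tilde\theta_a(\cdot)$ and $\tilde q_a(\cdot)$:
$$\mathsf{Err}_t(\hat\theta_a):=\big\langle(\hat\theta-\tilde\theta_a(X))^2\big\rangle_{a,t}^{1/2},\qquad 
\mathsf{Err}_t(\hat q_a):=\big\langle(\hat q-\tilde q_a(X))^2\big\rangle_{a,t}^{1/2}.$$
Let $\bar\sigma$ and $\underline q$ be the constants of Assumption 1 below, and put $K:=\bar\sigma/\underline q+\bar\sigma$. In round $t$, DR-UCB pulls an arm that maximizes the index $\widehat R_a(t)+b_a(t)$, where
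$$b_a(t):=\Big(K+\frac{\bar\sigma}{\underline q^2}\mathsf{Err}_t(\hat q_a)+\frac1{\underline q}\mathsf{Err}_t(\hat\theta_a)\Big)\sqrt{\frac{2L}{P_a(t)}}+\mathsf{Err}_t(\hat\theta_a)\,\mathsf{Err}_t(\hat q_a).$$

## 3 Regret under Reward-dependent Missingness

The hypotheses are those of Palomba's class $\mathcal C_2$ and Assumptions 2 and 3.

**Assumption 1 (Ignorability).** For each arm:

- $R_a$ is $\bar\sigma$-sub-Gaussian, both marginally and given $X_a$;
- $q_a(\cdot)\ge\underline q>0$;
- either $\mathbb E[R_a\mid X_a,C_a]=\theta_a(X_a)$ or $\mathbb E[C_a\mid X_a,R_a]=q_a(X_a)$.

Because $C_a$ is binary, the second alternative says that $C_a$ and $R_a$ are independent given $X_a$. The first alternative therefore always holds.

**Assumption 2 (Nuisance Estimation).**

(a) For each arm, $\tilde\theta_a(X_a)$ is integrable, and at least one limit is correct: $\tilde\theta_a(\cdot)=\theta_a(\cdot)$ or $\tilde q_a(\cdot)=q_a(\cdot)$.

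(b) $\hat q_j\in[\underline q,1]$.

(c) Given $\mathcal F_{j-1}$ and $X_j$, the pair $(\hat\theta_j,\hat q_j)$ is independent of $(R_j,C_j)$.

(d) There are constants $c\ge1$, $\alpha_\theta,\alpha_q>0$ and $\alpha>1/2$, not depending on $T$, such that the following event $\mathcal E$ has probability at least $1-\delta_{\mathfrak c}$: for all $a$ and $t\in[T]$, with $n=P_a(t)$,
$$\mathsf{Err}_t(\hat\theta_a)\le cn^{-\alpha_\theta},\qquad \mathsf{Err}_t(\hat q_a)\le cn^{-\alpha_q},\qquad \mathsf{Err}_t(\hat\theta_a)\,\mathsf{Err}_t(\hat q_a)\le cn^{-\alpha}.$$

This wording spells out three conventions on which the original proof relies. The limit $\tilde\theta_a(X_a)$ has an expectation, the independence in (c) holds given the past, and the rates in (d) hold on a single event. Part (c) covers both fitting schemes in Section 3.4 of Palomba (2025), namely an independent batch and earlier rounds.

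### 3.1 Upper Bound

The bias of arm $a$ decays with the exponent
$$\gamma_a:=\begin{cases}1/2&\text{if both limits are correct,}\\ \min\{\alpha_\theta,1/2\}&\text{if only }\tilde\theta_a\text{ is correct,}\\ \min\{\alpha_q,1/2\}&\text{if only }\tilde q_a\text{ is correct.}\end{cases}$$
Let $\gamma:=\min_a\gamma_a>0$. The first lemma bounds the estimation error without reference to the bonus.

**Lemma 1.** *Let Assumptions 1 and 2 hold, and suppose that $|\tilde\theta_a(\cdot)-\theta_a(\cdot)|\le M$ for all $a$. Put $B:=c(c+M)$ and $\kappa:=6(\bar\sigma^2+B^2)/\underline q^2$. Under any policy, on $\mathcal E$ and outside an event of probability at most $\delta/2$,*
$$|\widehat R_a(t)-\theta_a|\le 2\sqrt{\frac{\kappa\ell}{P_a(t)}}+\frac{B}{\underline q}P_a(t)^{-\gamma}\qquad\text{for all }a\in[A],\ t\in[T].$$

The second lemma is deterministic. Set
$$\zeta:=\min\{\alpha_\theta,\alpha_q,\alpha-\tfrac12,\tfrac12\},\qquad c':=\sqrt2\,c\,(\bar\sigma/\underline q^2+1/\underline q+1).$$

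**Lemma 2.** *Suppose that $\mathcal E$ occurs in a run of DR-UCB and that, for some $\eta\ge0$ and $0\le W\le K\sqrt{2L}$,*
$$|\widehat R_a(t)-\theta_a|\le\eta+\frac{W}{\sqrt{P_a(t)}}\qquad\text{for all }a\in[A],\ t\in[T].\tag{1}$$
*Then*
$$\sum_{a:\Delta_a>0}n_a(\Delta_a-2\eta)\le\Big[\sqrt2K+\frac W{\sqrt L}+c'\Big(\frac AT\Big)^{\zeta}\Big]\sqrt{ATL}.\tag{2}$$

Together they give the main theorem.

**Theorem 1.** *Let Assumptions 1 and 2 hold and let $\delta\in(0,1)$. There is a $T_0$ such that, for all $T\ge T_0$, DR-UCB satisfies*
$$\mathsf{Regret}_T\le\frac{4\bar\sigma}{\underline q}\sqrt{AT\ln(2AT/\delta)}\tag{3}$$
*with probability at least $1-\delta-\delta_{\mathfrak c}$. For every $T\in\mathbb N$, the same holds after adding the constant $T_0\max_a\Delta_a$ to the right side.*

*Suppose further that $\gamma=1/2$ and $|\tilde\theta_a(\cdot)-\theta_a(\cdot)|\le M$ for all $a$, as is the case with $M=0$ when both limits are correct. Then $T_0$ is uniform over bandits: it depends only on $A,\delta,\bar\sigma,\underline q,M$ and the constants in Assumption 2(d).*

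Palomba defines $\lesssim$ as an inequality up to a constant for all large $T$, so (3) gives Theorem 2 of that paper. The version for every $T$ gives Theorem SA-3, with the $\tilde o(\sqrt T)$ remainder replaced by a constant.

The next result is a complement that allows $\delta$ and $A$ to vary with $T$. It applies, in particular, when both limits are correct.

**Proposition 1.** *Let Assumptions 1 and 2 hold with $\gamma=1/2$ and every $\tilde\theta_a$ correct. There is an $L_0$, depending only on $\bar\sigma,\underline q,c,\zeta$, such that for all $A,T,\delta$ with $L\ge L_0$,*
$$\mathsf{Regret}_T\le\big[6\bar\sigma/\underline q+c'(A/T)^\zeta\big]\sqrt{ATL}$$
*with probability at least $1-\delta-\delta_{\mathfrak c}$.*

### 3.2 Lower Bound

The following examples show that the qualifications on $T_0$ come from the algorithm itself.

**Proposition 2.** *Let $A=2$, $\bar\sigma=1$ and $\underline q=1/2$, and fix $\delta$.*

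*(i) Let $\gamma\in(0,1/2)$. For each $T$ there are a bandit and nuisance estimates with bias exponent $\gamma$ such that Assumptions 1 and 2 hold, with $M=1$ and constants depending only on $\gamma$, and the regret is almost surely at least of order $T/(\ln T)^{\gamma/(1-2\gamma)}$. Either limit can be the incorrect one.*

*(ii) For each integer $c\ge1$ there are a bandit and nuisance estimates satisfying Assumptions 1 and 2, with both limits correct, such that $\mathsf{Regret}_T\ge(T-c)/4$ almost surely whenever $L\le c/1568$.*

By (i), the assumptions give no worst-case $\widetilde O(\sqrt T)$ bound when $\gamma<1/2$. By (ii), a threshold on the horizon is needed even under correct specification, and it can be exponentially large in $c$.

## 4 Conclusion

The regret bound for DR-UCB follows from one martingale estimate and one inequality per arm. Optimism comes from the leading term of the bonus alone, and the other terms only need to be nonnegative and small. One correct nuisance suffices on each fixed bandit, while a worst-case guarantee also calls for a bias of root-$n$ order.

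---

# Supplement

## SA1 Auxiliary Results

Three textbook facts are used.

- *Hoeffding's lemma.* A variable confined to an interval of length $h$ is $(h/2)$-sub-Gaussian.
- *Ville's inequality.* A nonnegative supermartingale that starts at 1 ever reaches $u>0$ with probability at most $1/u$.
- *The maximal inequality for averages.* For i.i.d. $Z_i\ge0$ and $u>0$, $\mathbb P[\sup_n n^{-1}\sum_{i\le n}Z_i>u]\le\mathbb EZ_1/u$. This is Doob's inequality for the reversed martingale of averages.

For adapted sequences $\xi_j$ and $v_j\ge0$, say that $\xi_j$ *has proxy* $v_j$ if
$$\mathbb E\big[e^{\lambda\xi_j-\lambda^2v_j/2}\mid\mathcal F_{j-1}\big]\le1\qquad\text{for all }\lambda\in\mathbb R .$$
In that case, for constants $V,x>0$,
$$\mathbb P\Big[\exists t:\ \sum_{j<t}v_j\le V\ \text{ and }\ \Big|\sum_{j<t}\xi_j\Big|\ge\sqrt{2Vx}\Big]\le2e^{-x}.\tag{4}$$
Indeed, on this event one of the two supermartingales $\exp\sum_{j<t}(\lambda\xi_j-\lambda^2v_j/2)$ with $\lambda=\pm\sqrt{2x/V}$ reaches $e^x$, and Ville's inequality applies. This argument is standard; see Howard et al. (2020).

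## SA2 Proofs

### SA2.1 Proof of Lemma 1

Fix an arm $a$ and a round $j$ in which it is pulled, and drop the index $j$. With $\varepsilon:=R-\theta_a(X)$ and $d:=\hat\theta-\theta_a(X)$,
$$Y-\theta_a=\underbrace{\big(\theta_a(X)-\theta_a\big)+\frac{C\varepsilon}{\hat q}+\frac{d\,(q_a(X)-C)}{\hat q}}_{\xi\ =\ \xi^{(1)}+\xi^{(2)}+\xi^{(3)}}+\underbrace{\frac{d\,(\hat q-q_a(X))}{\hat q}}_{\beta}.\tag{5}$$

**The bias.** Let $n=P_a(t)$, and let $r_\theta$ and $r_q$ be the root mean squares of $d$ and $\hat q-q_a(X)$ over these $n$ pulls. On $\mathcal E$, we have $r_\theta\le c+M\le B$ and $r_q\le1$. When a limit is correct, the corresponding root mean square equals $\mathsf{Err}_t$. In the three cases that define $\gamma_a$, the product $r_\theta r_q$ is therefore at most $cn^{-\alpha}$, $cn^{-\alpha_\theta}$ and $(c+M)cn^{-\alpha_q}$, respectively. By Cauchy–Schwarz,
$$|\langle\beta\rangle_{a,t}|\le r_\theta r_q/\underline q\le Bn^{-\gamma}/\underline q.\tag{6}$$

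**The martingale.** Let $\mathcal G$ be generated by $\mathcal F_{j-1},X,\hat\theta,\hat q$. By Assumption 2(c), the law of $(R,C)$ given $\mathcal G$ is its law under $\nu_a$ given $X$. The summands of $\xi$ have the following proxies.

1. Since $\xi^{(1)}=\mathbb E[R-\theta_a\mid X]$, Jensen's inequality gives it the proxy $v^{(1)}=\bar\sigma^2$.

2. Checking $C=0$ and $C=1$ shows that $e^{uC\varepsilon}\le e^{u\varepsilon}-u(1-C)\varepsilon$ for all real $u$. By ignorability, $(1-C)\varepsilon$ has mean zero given $\mathcal G$. Taking $u=\lambda/\hat q$ gives $\mathbb E[e^{\lambda\xi^{(2)}}\mid\mathcal G]\le e^{\lambda^2v^{(2)}/2}$ with $v^{(2)}=\bar\sigma^2/\underline q^2$.

3. Given $\mathcal G$, the variable $\xi^{(3)}$ is centered and lies in an interval of length at most $|d|/\underline q$. Hoeffding's lemma gives it the proxy $v^{(3)}=d^2/(4\underline q^2)$.

Put $v:=3(v^{(1)}+v^{(2)}+v^{(3)})\le6(\bar\sigma^2+d^2)/\underline q^2$. By convexity,
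$$e^{\lambda\xi-\lambda^2v/2}\le\frac13\sum_{i=1}^3e^{3\lambda\xi^{(i)}-(3\lambda)^2v^{(i)}/2},$$
so $\xi$ has proxy $v$. Set $\xi_j=v_j=0$ in rounds in which $a$ is not pulled. On $\mathcal E$, the bound $r_\theta\le B$ gives $\sum_{j<t}v_j\le\kappa n$.

Apply (4) with $x=\ell$ and $V=\kappa2^k$, for every arm and every $k=0,\dots,\lceil\log_2T\rceil$. The exceptional events have total probability at most $2A\log_2(4T)e^{-\ell}=\delta/2$. Outside them and on $\mathcal E$, choose $k$ with $n\le2^k<2n$ to get
$$\Big|\sum_{j<t}\xi_j\Big|\le2\sqrt{\kappa n\ell}.$$
Dividing by $n$ and adding (6) proves the lemma. ∎

### SA2.2 Proof of Lemma 2

On $\mathcal E$, with $n=P_a(t)$, Assumption 2(d) and $2L\ge1$ give
$$K\sqrt{2L/n}\le b_a(t)\le K\sqrt{2L/n}+c'\sqrt L\,n^{-1/2-\zeta}.$$
By (1) and $W\le K\sqrt{2L}$, the index of an optimal arm is always at least $\max_b\theta_b-\eta$.

Suppose $n_a\ge1$, and let $t$ be the last round in which $a$ is pulled. Because of the initial pull, $P_a(t)=n_a$. Arm $a$ has the largest index in that round, so
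$$\Delta_a-2\eta\le(K\sqrt{2L}+W)\,n_a^{-1/2}+c'\sqrt L\,n_a^{-1/2-\zeta}.$$
Multiply by $n_a$ and sum over the suboptimal arms. Since $\sum_an_a=T$, concavity gives $\sum_{a:n_a\ge1}n_a^{s}\le A(T/A)^s$ for $s\in[0,1]$. Taking $s=1/2$ and $s=1/2-\zeta$ yields (2). ∎

### SA2.3 Proof of Theorem 1

Assume that some gap is positive, as otherwise the regret is zero, and let $\Delta_{\min}$ be the smallest positive gap. It suffices to establish (1), on $\mathcal E$ and outside an event of probability at most $\delta$, with
$$\eta\le\Delta_{\min}/8\qquad\text{and}\qquad W=2\sqrt{\kappa\ell}+D,\tag{7}$$
where $\kappa$ and $D\ge0$ do not depend on $T$.

To see this, note that $W/\sqrt L\to0$, so the bracket in (2) tends to $\sqrt2K\le2\sqrt2\,\bar\sigma/\underline q<3\bar\sigma/\underline q$. Choose $T_0$ so that, for all $T\ge T_0$, we have $W\le K\sqrt{2L}$ and the bracket is at most $3\bar\sigma/\underline q$. The left side of (2) is at least $\frac34\mathsf{Regret}_T$, which gives (3). For $T<T_0$, the regret is at most $T_0\max_a\Delta_a$.

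**The uniform case.** If $\gamma=1/2$ and $|\tilde\theta_a(\cdot)-\theta_a(\cdot)|\le M$, then Lemma 1 is exactly (1) with $\eta=0$ and $D=B/\underline q$. The resulting $T_0$ depends only on the constants listed in the theorem.

**The general case.** Take $\eta=\Delta_{\min}/8$. Let $g_a:=\tilde\theta_a(\cdot)-\theta_a(\cdot)$ and $h_a:=g_a\mathbf 1[|g_a|>M]$. By integrability, $M$ can be chosen so that
$$\sum_a\mathbb E|h_a(X_a)|\le\underline q\,\eta\,\delta/4 .$$
For the analysis only, subtract $h_a$ from $\tilde\theta_a$ and subtract $h_a(X_j)$ from each estimate $\hat\theta_j$ of arm $a$, keeping the actions as they were. This preserves Assumption 2 and the event $\mathcal E$. The new limits are within $M$ of the truth, so Lemma 1 applies to the modified scores.

Each score has changed by $|h_a(X_j)(1-C_j/\hat q_j)|\le|h_a(X_j)|/\underline q$. The covariates at successive pulls of one arm can be realized as an initial segment of an i.i.d. sequence (Lattimore and Szepesvári, 2020, Section 4.6). By the maximal inequality for averages with $u=\underline q\eta/2$, no $\widehat R_a(t)$ has changed by more than $\eta/2$, except with probability at most $\delta/2$.

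Finally, $Bn^{-\gamma}/\underline q$ exceeds $\eta/2$ for only finitely many $n$. Hence there is a $D$ with $Bn^{-\gamma}/\underline q\le\eta/2+D/\sqrt n$ for all $n\ge1$. Adding these bounds gives (1) with the parameters in (7). ∎

**Remark.** Marginal sub-Gaussianity was used only for $v^{(1)}$. If one assumes $|\theta_a(\cdot)|\le\overline K_\theta$ instead, Hoeffding's lemma gives $v^{(1)}=\overline K_\theta^2$. Only $\kappa$ changes, so Theorem 1 still holds, with $T_0$ also depending on $\overline K_\theta$.

### SA2.4 Proof of Proposition 1

Use (5) and (6) with $M=0$. Conditioning on $\mathcal G$ shows that $\xi^{(1)}+\xi^{(2)}$ has proxy $s^2:=\bar\sigma^2+\bar\sigma^2/\underline q^2<K^2$. On $\mathcal E$, the proxies of $\xi^{(3)}$ over the first $n$ pulls sum to at most $c^2n^{1-2\zeta}/(4\underline q^2)$.

Apply (4) to these two sequences with $x=L+\ln2$, for every arm and every $n\le T$. The total failure probability is at most $4ATe^{-x}=\delta$. Outside the failure events and on $\mathcal E$, the sums over the first $n$ pulls satisfy
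$$\Big|\sum(\xi^{(1)}+\xi^{(2)})\Big|\le s\sqrt{2nx},\qquad 
\Big|\sum\xi^{(3)}\Big|\le\frac c{\underline q}\,n^{1/2-\zeta}\min\{\sqrt x,\sqrt n\}\le\frac c{\underline q}\sqrt n\,x^{1/2-\zeta}.$$
Here the alternative $\sqrt n$ comes from $|\xi^{(3)}|\le|d|/\underline q$ and Cauchy–Schwarz. Thus (1) holds with $\eta=0$ and
$$W=s\sqrt{2x}+(cx^{1/2-\zeta}+B)/\underline q .$$
As $L\to\infty$, $W/\sqrt{2L}\to s<K$. Lemma 2 therefore applies for all $L\ge L_0$, and then $\sqrt2K+W/\sqrt L\le2\sqrt2K\le6\bar\sigma/\underline q$. ∎

### SA2.5 Proof of Proposition 2

Here $K=3$. Take constant covariates. Let arm 2 have $R_2=0$, $C_2\sim\mathsf{Be}(1/2)$ and exact nuisance estimates, so that its index is always positive. Let arm 1 have $R_1=\Delta>0$ and $C_1=1$. If the index of arm 1 is nonpositive after $N$ pulls, that arm is never pulled again, and $\mathsf{Regret}_T\ge(T-N)\Delta$.

*(i)* At the $i$-th pull of arm 1, use one of the following two schemes throughout:
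$$(\hat\theta,\hat q)=\big(\Delta+i^{-\gamma},\ \tfrac12\big)\qquad\text{or}\qquad(\hat\theta,\hat q)=\big(\Delta+1,\ (1+i^{-\gamma})^{-1}\big).$$
The limits are $(\Delta,\frac12)$ and $(\Delta+1,1)$, so each scheme has exactly one correct limit. The error $\mathsf{Err}_t$ is zero for the incorrect limit. For the correct one it is at most $cn^{-\gamma}$, where $c=(1-2\gamma)^{-1/2}$. Assumption 2 therefore holds with $\mathbb P[\mathcal E]=1$.

Under both schemes the $i$-th score is $\Delta-i^{-\gamma}$, so the index after $n$ pulls is at most
$$\Delta-n^{-\gamma}+7c\sqrt{2L/n}.$$
This is nonpositive at $n=N:=\lceil(392c^2L)^{1/(1-2\gamma)}\rceil$ if $\Delta:=N^{-\gamma}/2$. As $T\to\infty$, $(T-N)\Delta$ is of order $T/(\ln T)^{\gamma/(1-2\gamma)}$.

*(ii)* Let $\Delta=1/4$. Use $(\hat\theta,\hat q)=(\Delta+1,\frac12)$ for the first $c$ pulls of arm 1, and the exact values afterwards. Both limits are correct, and Assumption 2(d) holds with the constant $c$, $\alpha_\theta=\alpha_q=1/2$ and $\alpha=1$. After $c$ pulls, the mean estimate is $\Delta-1$ and the two errors are $1$ and $1/2$. The index is then $-\frac14+7\sqrt{2L/c}$, which is nonpositive when $L\le c/1568$. ∎
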